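# When Are Positivity Violations a Blessing? Sharp Limits of Fair Risk Minimization under Path-Specific Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When the data distribution is known, weak overlap makes a path-specific fairness constraint cheap to satisfy. Weak overlap also makes the path-specific effect hard to estimate. This paper determines which consequence prevails when the predictor must be learned. For every acyclic graph of unconfounded mediators and every identifiable set of unfair paths, we find the smallest constraint violation compatible with excess mean squared error $r$, given $n$ observations and arbitrary nuisance estimates of accuracy $\delta$. No overlap or smoothness is assumed, and the bounds match up to absolute constants. The answer takes one of five forms, which is read off the graph. In particular, with categorical features, fair optimal prediction is uniformly learnable if and only if no directed path leads from an unfair child of the sensitive attribute to a fair child. The minimax rate is then $n^{-1/2}$ without mediators and $n^{-1/3}$ with them, although the unfair effect itself has no uniformly consistent estimator. We also give the complete classifications for probability-valued predictors and for covariate-conditional constraints.

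## 1 Introduction

Fairness requirements matter most where social groups live in very different circumstances. In such populations, many combinations of group and background are almost absent from the data. A useful fairness guarantee must survive this lack of overlap.

Causal definitions of fairness appear especially exposed, since they ask what would have happened had a person belonged to another group. We study the definition of Nabi and Shpitser (2018), under which the sensitive attribute must have no average effect along designated unfair paths. Building on Nabi et al. (2024), Nabi and Benkeser (2024) showed that the best real-valued predictor satisfying this constraint under squared loss is

$$\mu-\Theta(\mu)\,D/\mathbb E[D^2]. \tag{1}$$

Here $\mu$ is the regression function, $\Theta(\mu)$ is its unfair effect, and $D$ is the gradient of the constraint, an inverse probability weight. The price of fairness is $\Theta(\mu)^2/\mathbb E[D^2]$, which tends to zero as overlap deteriorates. They called this a "blessing of positivity violations." Their statistical guarantees, however, are consistency results that assume a bounded gradient. They also found that multiply robust effect estimators need not control the constraint. It remained open whether the blessing is available to a learner, and how much robustness is possible.

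Earlier work suggests pessimism. Without overlap, effect estimation is irregular (Khan and Tamer, 2010), and the usual remedy of trimming changes the estimand (Crump et al., 2009). Huh et al. (2026) show that a coverage condition is necessary in counterfactually fair bandits. Mishler and Kennedy (2022) obtain robust risk and fairness bounds for counterfactual outcomes, but assume overlap. Minimax trade-offs between risk and fairness are known for observational criteria (Chzhen and Schreuder, 2022). We use the structure-agnostic minimax framework of Balakrishnan et al. (2023), in which Jin and Syrgkanis (2025) settled treatment effect estimation under overlap.

This work makes three contributions. *(i) A complete classification:* We determine the minimax trade-off between violation and risk for every identifiable path set, without overlap. Two constraints whose solutions (1) look alike can fall on opposite sides of the boundary of learnability. *(ii) Optimal estimation:* One construction attains every nontrivial rate. It alters the predictor where data are scarce, so that fairness holds in the entire population. Our lower bounds show exactly when the violation can be made second order in the nuisance error. *(iii) Probabilities and conditional constraints:* We solve the same problem for predictors confined to $[0,1]$, and for the covariate-conditional constraints that Nabi and Benkeser suggest as an alternative.

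Section 2 sets up the problem, Section 3 states the results, and Section 4 interprets them. Section 5 constructs the learner, and Section 6 concludes. The appendix contains the proofs.

## 2 Learning under causal fairness constraints without overlap

Let $\mathcal G$ be a directed acyclic graph on baseline covariates $X$, a sensitive attribute $S\in\{0,1\}$, finitely many mediators $V=(V_j)$, and an outcome $Y\in[0,1]$. The vertex $X$ is a parent of all others, $Y$ is a child of all others, and each mediator is a descendant of $S$. The graph is otherwise arbitrary. Write $Z=(S,X,V)$.

We assume structural equations with independent errors on standard Borel spaces. A *model* $P$ specifies the law of $X$, the propensity $\pi_s(x)=P(S=s\mid X=x)$, mediator densities $p_j(v_j\mid \mathrm{pa}_j)$ with respect to fixed $\sigma$-finite measures, and a law of $Y$ given $Z$ with mean $\mu(Z)$. These mechanisms are defined at all parent values. No probability is assumed to be bounded below.

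### 2.1 Five types of path-specific constraints

Let $\rho$ be a nonempty set of directed paths from $S$ to $Y$. Its effect is identifiable when there is no recanting witness (Avin et al., 2005). In that case $\rho$ consists of all paths whose first edge enters a chosen set of children of $S$. We call these children *unfair* and the other children *fair*. The outcome counts as a child.

Put $a_j=1$ if $V_j$ is an unfair child and $a_j=0$ otherwise, and define $a_Y$ likewise. The edge g-formula (Shpitser and Tchetgen Tchetgen, 2016) gives the unfair effect on a bounded predictor $\psi$ as $\Theta_P(\psi)=\mathbb E\,\theta(X;\psi)$, where

$$\theta(x;\psi)=\int\psi(a_Y,x,v)\prod_j p_j\big|_{S=a_j}\,dv-\int\psi(0,x,v)\prod_j p_j\big|_{S=0}\,dv. \tag{2}$$

**Definition 1 (Types).** The pair $(\mathcal G,\rho)$ has *type 5* if a directed path leads from an unfair child to a fair child. This includes every case with $a_Y=0$.

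Otherwise, let $L$ consist of the mediators that are unfair children or their descendants, and let $M$ consist of the remaining mediators. The pair has

- *type 1* if $M$ and $L$ are empty;
- *type 2* if exactly one of them is empty;
- *type 3* if neither is empty and no edge joins them;
- *type 4* if there is an edge from $M$ to $L$.

No edge points from $L$ to $M$, so the list is exhaustive.

With mediators present, the total effect and the natural direct effect have type 2, and the natural indirect effect has type 5. Section 5 of Nabi and Benkeser (2024) treats two constraints, $\rho_1$ and $\rho_2$, in parallel. The first has type 4 and the second has type 5.

### 2.2 The constrained parameter and the learning frontier

Let $R_P(\psi)=\mathbb E\{Y-\psi(Z)\}^2$. Our benchmark is the best exactly fair predictor with values in the range of the outcome:

$$R_P^*=\inf\{R_P(\psi):0\le\psi\le1,\ \Theta_P(\psi)=0\}.$$

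It is attained by (1) whenever (1) lies in $[0,1]$. Any larger fixed range is covered by rescaling.

The learner receives $n$ independent observations and a fixed *pilot* $(\hat\pi,(\hat p_j),\hat\mu)$, obtained for instance from a separate sample. The pilot respects $\mathcal G$ and has $0\le\hat\mu\le1$. With $p=\pi\prod_jp_j$ and $\hat p=\hat\pi\prod_j\hat p_j$, its error at $x$ is

$$h(x)^2=\sum_s\int\Big\{\sqrt{p(s,v\mid x)}-\sqrt{\hat p(s,v\mid x)}\Big\}^2dv+\mathbb E\big[(\hat\mu-\mu)^2\mid X=x\big].$$

Squared Hellinger distance is at most Kullback–Leibler divergence. Hence $\mathbb E\,h(X)^2$ is bounded by the sum of the ordinary excess log losses and excess squared loss of the fits. It involves no inverse weights.

In type 4 we also fix $K\in\{2,3,\dots,\infty\}$. If $K<\infty$, we consider only categorical $M$ and pilots under which $M$ has at most $K$ possible values given $S=1$ and $X=x$. If $K=\infty$, there is no restriction.

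**Definition 2 (Frontier).** A pair $(\epsilon,r)$ is *attainable* if, for all state spaces and every pilot, some possibly randomized learner returns a real-valued $\psi_n^*$ such that

$$\Pr\big\{|\Theta_P(\psi_n^*)|\le\epsilon\ \text{ and }\ R_P(\psi_n^*)-R_P^*\le r\big\}\ge0.9$$

under every model with $\mathbb E\,h(X)^2\le\delta^2$. The *frontier* $\epsilon^*(n,\delta,r)$ is the infimum of such $\epsilon$.

**Remark 3.** A bound on the benchmark is needed even in type 1. Let $P$ have $X=0$, $\pi_1=1/2$ and $Y=S$. Let $P'$ move mass $\gamma\ll1/n$ to a point where $\pi_1=\gamma^2$. The sample cannot distinguish $P$ from $P'$, and under $P'$ the price of (1) is at most $\gamma$. Yet any $\psi$ with $|\Theta_P(\psi)|\le1/2$ has $R_{P'}(\psi)\ge(1-\gamma)/16$.

## 3 Sharp limits for fair optimal predictions

Throughout, $\delta\ge n^{-1/2}$ and $44\delta^2\le r\le10^{-3}$. The lower limit on $r$ has the order of the error allowed in $\hat\mu$ itself. The symbol $\asymp$ denotes equality up to positive absolute constants, independent of the graph, unless stated otherwise.

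**Theorem 4 (The five frontiers).** *For every $(\mathcal G,\rho)$, we have $\epsilon^*(n,\delta,r)\asymp\Gamma$, where*

$$\Gamma=\begin{cases}
n^{-1/2}&\text{in type 1},\\
(nr)^{-1/2}+\delta^2/r&\text{in type 2},\\
(nr)^{-1/2}+\delta^2/r+\delta&\text{in type 3},\\
\min\{1,\ \delta\sqrt{K/r}\}&\text{in type 4},\\
1&\text{in type 5}.
\end{cases}$$

*The upper bounds are attained by predictors with values in $[-1,2]$. The lower bounds hold even when $\mu$ is known and (2) is identified in every model considered.*

In types 1–3, any sequence of pilots with $\delta\to0$ yields vanishing violation and vanishing excess risk, on arbitrary state spaces. In type 4, this is possible exactly when $K\delta^2\to0$. In type 5, it is impossible.

The theorem also settles the question of robustness. At a fixed risk tolerance, the doubly robust rate $n^{-1/2}+\delta^2$ is available precisely in types 1 and 2.

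For categorical features, no pilot needs to be supplied.

**Corollary 5 (Minimax rates).** *Fix $(\mathcal G,\rho)$ and finite state spaces with at least two points for $X$ and each $V_j$. Let $e_n$ be the infimum of the numbers $e$ such that some learner has violation and excess risk both at most $e$, with probability at least $0.9$, under every model. With constants depending on the state spaces,*

$$e_n\asymp n^{-1/2}\ \text{ in type 1},\qquad e_n\asymp n^{-1/3}\ \text{ in types 2, 3, 4},\qquad e_n\asymp1\ \text{ in type 5}.$$

In types 1–4, changing $\mu$ in a group of probability $o(1/n)$ can change $\Theta_P(\mu)$ by a constant. Thus the unfair effect can be removed at nearly optimal cost even when it cannot be estimated.

Like (1), the predictors of Theorem 4 may leave the range of the outcome. This is sometimes unavoidable.

**Theorem 6 (Probability-valued predictors).** *Require $0\le\psi_n^*\le1$ in Definition 2. If $\rho$ contains all paths from $S$ to $Y$, the frontier is still $\asymp\Gamma$. For every other $\rho$, it is $\asymp1$.*

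A marginal constraint allows effects in different covariate strata to cancel (Nabi and Benkeser, 2024; Yang et al., 2026). To exclude this, replace $|\Theta_P(\psi)|$ by $\mathbb E|\theta(X;\psi)|$ in both the benchmark and Definition 2.

**Theorem 7 (Conditional constraints).** *The conditional frontier equals $0$ in type 1. It is $\asymp\delta/\sqrt r$ in types 2 and 3, $\asymp\min\{1,\delta\sqrt{K/r}\}$ in type 4, and $\asymp1$ in type 5. These rates are attained by predictors with values in $[0,1]$.*

## 4 Intuition behind the five types

*Flattening.* Suppose that a mediator's mechanism is observed only in a group of probability $\tau$. It is then learned with error $(n\tau)^{-1/2}$. Alternatively, the predictor can ignore the mediator in that group, at a cost of at most $\tau$ in risk. Its total effect then does not depend on the poorly learned mechanism. Taking $\tau\asymp r$ explains the term $(nr)^{-1/2}$, and balancing this term with $r$ gives $n^{-1/3}$. Kichutkin and Marx (2026) study a global version of this device for linear predictors under distribution shift.

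*Copying.* For the direct effect, the unknown law of $M$ given $S=0$ is averaged against predictions for the group $S=1$. That group may be large, so flattening is expensive. But where $S=0$ is rare, we can cheaply set $\psi(0,x,m)=\psi(1,x,m)+c(x)$. The unknown law then cancels from (2).

*Imperfect copying.* In types 3 and 4, the quantity to be copied is an average of $\psi(1,x,m,L)$ over $L$, which must be estimated. Its error cannot be debiased, because the required weights involve the unknown law of $M$. In type 3, one law of $L$ serves all values of $m$, and the error is of order $\delta$. In type 4, the rare group may occupy the worst-estimated value of $m$, which produces the factor $\sqrt{K/r}$.

*No cancellation.* In type 5, the first term of (2) combines mechanisms of the two groups in an order that the second term cannot reproduce. The unknown mechanism can be neutralized only by damaging the predictions for the large group.

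## 5 Estimation without overlap

The pilot $\hat\mu$ has violation at most $1$ and excess risk at most $\delta^2$. We therefore need only consider types 1–4, with $\delta\sqrt{K/r}\le1$ in type 4.

### 5.1 A modified constraint-specific path

Suppress $x$ from the notation. Let $f_s(m)$ and $g_s(l\mid m)$ be the densities of the blocks $M$ and $L$ given $S=s$, treating an empty block as a single point. Put $u_s=\pi_sf_s$ and $\sigma_s=2s-1$. Then

$$\theta(x;\psi)=\sum_s\sigma_s\iint\psi(s,m,l)\,f_0(m)\,g_s(l\mid m)\,dl\,dm,$$

and the gradient in (1) is $\sigma_sf_0/u_s$. Hats denote pilot versions, and $[t]_a^b$ denotes $t$ clipped to $[a,b]$.

Set $\tau=r/44$, so that $\delta^2\le\tau$. Let $\mathcal A=\{x:\hat\pi_0(x)<\tau\}$ if $M$ is nonempty, and $\mathcal A=\emptyset$ otherwise. We modify the constraint-specific path of Nabi et al. (2024) as follows.

**Outside $\mathcal A$, flatten.** Let $T_s=\{m:\hat u_s(m)\le\tau\hat f_0(m)\}$. Put $w_s=\hat f_0/\hat u_s$ off $T_s$ and $w_s=0$ on $T_s$, so that $w_s\le1/\tau$. Define

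$$\psi_\lambda(s,m,l)=\begin{cases}[\hat\mu(s,m,l)-\lambda\sigma_sw_s(m)]_0^1,&m\notin T_s,\\ [1/2-\lambda\sigma_s/\tau]_0^1,&m\in T_s.\end{cases}$$

**On $\mathcal A$, copy.** Let $T=\{m:\hat u_1(m)\le\tau/K\}$ in type 4, and $T=\emptyset$ otherwise. Let $\psi_\lambda(1,m,l)$ equal $\hat\mu(1,m,l)$ off $T$ and $1/2$ on $T$. Define

$$\psi_\lambda(0,m,l)=\int\psi_\lambda(1,m,l')\,\hat g_1(l'\mid m)\,dl'+[\lambda/\tau]_{-1}^1 .$$

To estimate the constraint along this path, put $\bar\psi_s(m)=\int\psi_\lambda(s,m,l)\hat g_s(l\mid m)\,dl$. Let $\Theta_n(\lambda)$ be the sample mean of

$$\phi_\lambda(Z)=\hat\theta(X;\psi_\lambda)+\mathbb 1\{X\notin\mathcal A\}\Big[\frac{1-S}{\hat\pi_0\vee\tau}\big\{\bar\psi_1(M)-\bar\psi_0(M)-\hat\theta(X;\psi_\lambda)\big\}+\sigma_Sw_S(M)\big\{\psi_\lambda(Z)-\bar\psi_S(M)\big\}\Big].$$

This is a one-step estimator of the kind used in mediation analysis (Tchetgen Tchetgen and Shpitser, 2012). It targets the effect on the predictor, and so does not involve $Y$.

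### 5.2 Risk and constraint guarantees

Write $\mathcal E(x;\psi)=\mathbb E[(\psi-\mu)^2\mid X=x]$. In types 1, 2, 3 and 4 respectively, let

$$\beta(x)=0,\qquad h^2/\tau,\qquad h^2/\tau+h,\qquad h^2/\tau+h\sqrt{K/\tau}.$$

Then $\mathbb E\beta(X)\le C\Gamma$, where $C$ denotes an absolute constant.

The first lemma says that the modified path nearly minimizes the true Lagrangian, however large the true gradient is.

**Lemma 8.** *For every $x$, every $\lambda\in\mathbb R$ and every $\psi$ with values in $[0,1]$,*

$$\mathcal E(x;\psi_\lambda)+2\lambda\theta(x;\psi_\lambda)\le\mathcal E(x;\psi)+2\lambda\theta(x;\psi)+22\{\tau+h(x)^2\}+640|\lambda|\beta(x).$$

**Lemma 9.** *If $\mathbb E\,h(X)^2\le\delta^2$, then $\mathbb E\sup_{|\lambda|\le1}|\Theta_n(\lambda)-\Theta_P(\psi_\lambda)|\le C\Gamma$.*

Let $\kappa$ be a sufficiently large absolute multiple of $\Gamma$. If $|\Theta_n(0)|\le2\kappa$, take $\lambda_n=0$. Otherwise move $\lambda$ from zero in the direction of the sign of $\Theta_n(0)$, and stop when $|\Theta_n(\lambda)|=2\kappa$ or $|\lambda|=1$. Call the stopping point $\lambda_n$ and return $\psi_n^*=\psi_{\lambda_n}$. Stopping short of a root offsets the last term in Lemma 8.

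This rule uses $\delta$. If $\delta$ is unknown, one may instead minimize $|\Theta_n|$ over $[-1,1]$. With probability at least $0.9$, the violation is still $O(\Gamma)$ and the excess risk is at most $r+O(\Gamma)$; see Appendix C.3.

## 6 Discussion

Whether positivity violations can be tolerated depends on the order in which fair and unfair mechanisms act. When they can, poorly observed regions are also inexpensive to modify, and a learner can remove the dependence of the constraint on what it does not know. When they cannot, further assumptions are necessary.

Marginal fairness can impose extreme predictions on rare groups, and a learner that competes with the marginal optimum inherits this feature. Theorem 7 gives the statistical cost of forbidding cancellation across strata. The boundary of learnability is that of Theorem 4, but the violation is first order in the nuisance error whenever there are mediators.

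Our results concern squared loss, a known graph and no unmeasured confounding. Theorem 4 is a worst-case statement over pilots of given accuracy, so smoothness or partial overlap may permit better rates. We have not optimized the numerical constants.

# APPENDIX

Appendix A lists notation, Appendix B collects inequalities, and Appendix C proves the results.

## A Notation

| Symbol | Meaning |
|---|---|
| $M,\ L$ | Mediators not reached, and reached, by unfair paths |
| $f_s,\ g_s,\ u_s$ | Densities of $M$, of $L$ given $M$, and of $(S=s,M)$ |
| $\theta,\ \hat\theta,\ \Theta_P$ | Conditional, pilot conditional, and marginal unfair effects |
| $h,\ \delta$ | Pilot error at $x$, and a bound on its root mean square |
| $r,\ \tau$ | Risk tolerance, and $r/44$ |
| $\mathcal A;\ T_s,\ T$ | Copying region; flattened sets |

## B Auxiliary inequalities

**Hellinger distances.** Fix $x$, and let $\|\cdot\|$ be the $L^2$ norm for the relevant dominating measure. Put

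$$F=\big\|\sqrt{f_0}-\sqrt{\hat f_0}\big\|,\qquad G_s(m)=\big\|\sqrt{g_s(\cdot\mid m)}-\sqrt{\hat g_s(\cdot\mid m)}\big\|.$$

These bound the corresponding total variation distances. Marginalization contracts Hellinger distance, so $\|\sqrt{u_s}-\sqrt{\hat u_s}\|\le h$ and $|\sqrt{\pi_0}-\sqrt{\hat\pi_0}|\le h$. The triangle inequality through $\sqrt{u_sg_s}$ gives $\|\sqrt{\hat u_sg_s}-\sqrt{\hat u_s\hat g_s}\|\le2h$. The same argument applies to $u_0=\pi_0f_0$. Therefore

$$\int\hat u_sG_s^2\le4h^2,\qquad\hat\pi_0F^2\le4h^2. \tag{3}$$

For $x\notin\mathcal A$, either $\hat\pi_0\ge\tau$, or $M$ is empty and $F=0$. Thus

$$F^2\le4h^2/\tau,\qquad\int_{T_s^c}\hat f_0G_s^2\le4h^2/\tau. \tag{4}$$

For nonnegative functions $a,\hat a$ and any $|d|\le1$, we have

$$a\le2\hat a+2(\sqrt a-\sqrt{\hat a})^2, \tag{5}$$

$$\int|a-\hat a|\,|d|\le2\|\sqrt a-\sqrt{\hat a}\|\Big(\int\hat a\,d^2\Big)^{1/2}+\|\sqrt a-\sqrt{\hat a}\|^2. \tag{6}$$

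The latter follows from $a-\hat a=2\sqrt{\hat a}(\sqrt a-\sqrt{\hat a})+(\sqrt a-\sqrt{\hat a})^2$ and Cauchy–Schwarz.

**The copying error.** For $x\in\mathcal A$,

$$\hat\theta(x;\psi_\lambda)=-[\lambda/\tau]_{-1}^1,\qquad|\theta(x;\psi_\lambda)-\hat\theta(x;\psi_\lambda)|\le3\beta(x). \tag{7}$$

The equality is immediate from the construction, as is

$$\theta-\hat\theta=\int f_0(m)\int\psi_\lambda(1,m,l)\,(g_1-\hat g_1)(l\mid m)\,dl\,dm.$$

The inner integral vanishes on $T$ and has absolute value at most $G_1(m)$ elsewhere. In type 2, $\mathcal A\neq\emptyset$ forces $L$ to be empty, so $G_1=0$. In type 3, $G_1$ does not depend on $m$ and $\hat\pi_1\ge1/2$, so (3) gives $G_1\le3h$. In type 4, (3) gives $G_1(m)\le2h\sqrt{K/\tau}$ for each $m\notin T$.

**A maximal inequality.** Let $k_\lambda(z)\in[-1,1]$ be continuous and nonincreasing in $\lambda$ for each $z$. If $\mathbb P_n$ is the empirical mean and $W$ is a function of $Z$, then

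$$\mathbb E\sup_\lambda|(\mathbb P_n-\mathbb E)Wk_\lambda|\le9(\mathbb EW^2/n)^{1/2}. \tag{8}$$

To see this, write $k_\lambda=-1+\int_{-1}^1\mathbb 1\{k_\lambda>t\}\,dt$. For fixed $t$, these sets are nested in $\lambda$. After symmetrization and conditioning on the sample, the supremum is bounded by a maximum of partial sums of independent signed terms. Doob's $L^2$ inequality then gives the bound $4(\mathbb EW^2/n)^{1/2}$ for each $t$. The constant term contributes at most $(\mathbb EW^2/n)^{1/2}$.

## C Proofs

### C.1 Lemma 8

**A scalar inequality.** Let $p,\hat p,q,w\ge0$, $\hat q=w\hat p$ and $\mu,\hat\mu\in[0,1]$. Put $\ell(t)=p(t-\mu)^2+2\lambda qt$ and $\hat t=[\hat\mu-\lambda w]_0^1$. We claim that for all $t\in[0,1]$,

$$\ell(\hat t)-\ell(t)\le2p(\hat\mu-\mu)^2+20(\sqrt p-\sqrt{\hat p})^2+20|\lambda|(\sqrt q-\sqrt{\hat q})^2. \tag{9}$$

Reflecting $t,\mu,\hat\mu$ about $1/2$, we may assume $\lambda\ge0$. Set

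$$\Delta=\hat t-t,\qquad k=\hat\mu-\hat t\in[0,1],\qquad e=\sqrt\lambda\,|\sqrt q-\sqrt{\hat q}|+|\sqrt p-\sqrt{\hat p}|.$$

Then

$$\ell(\hat t)-\ell(t)=2\Delta p(\hat\mu-\mu)+2\Delta(\lambda q-pk)-p\Delta^2.$$

We have $\lambda\hat q\ge\hat pk$, with equality if $\hat t>0$. Hence $\sqrt{\lambda q}\ge\sqrt{pk}-e$, which implies $pk-\lambda q\le2e\sqrt p$. If $\Delta>0$, then $\hat t>0$, so also $\sqrt{\lambda q}\le\sqrt{pk}+e$ and $\lambda q-pk\le2e\sqrt p+e^2$. For either sign of $\Delta$,

$$2\Delta(\lambda q-pk)\le4|\Delta|e\sqrt p+2e^2\le p\Delta^2/2+10e^2.$$

Adding $2\Delta p(\hat\mu-\mu)\le p\Delta^2/2+2p(\hat\mu-\mu)^2$ proves (9).

**The case $x\notin\mathcal A$.** Off $T_s$, apply (9) with $p=u_sg_s$, $q=f_0g_s$, $w=w_s$ and multiplier $\lambda\sigma_s$. The triangle inequality and (4) give

$$\int_{T_s^c}\int\Big(\sqrt{f_0g_s}-\sqrt{\hat f_0\hat g_s}\Big)^2\le\big(F+2h/\sqrt\tau\big)^2\le16h^2/\tau.$$

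The left side is zero in type 1. Summing over $s$, these regions contribute at most $20h^2+640|\lambda|\beta$ to the difference of Lagrangians.

The event $M\in T_S$ has pilot probability at most $2\tau$. By (5), its true probability is at most $4\tau+2h^2$, and this bounds its contribution to the quadratic term. On $T_s$, the linear term has integrand $2\lambda\sigma_s(\psi_\lambda-\psi)f_0g_s$. If $|\lambda|\ge\tau/2$, this is nonpositive, because $\psi_\lambda$ is the minimizing endpoint of $[0,1]$. Otherwise it is at most $\tau f_0g_s$. The total is therefore at most $6\tau+22h^2+640|\lambda|\beta$.

**The case $x\in\mathcal A$.** The event $\{S=0\}\cup\{M\in T\}$ has pilot probability at most $2\tau$. Off this event $\psi_\lambda=\hat\mu$, and on it $(\psi_\lambda-\mu)^2\le4$. By (5), $\mathcal E(x;\psi_\lambda)\le16\tau+9h^2$. Since $|\theta(x;\psi)|\le1$, (7) gives

$$2\lambda\{\theta(x;\psi_\lambda)-\theta(x;\psi)\}\le2|\lambda|(1-|\lambda|/\tau)_++6|\lambda|\beta\le\tau/2+6|\lambda|\beta.$$

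As $\mathcal E(x;\psi)\ge0$, the lemma follows. ∎

### C.2 Lemma 9

**Bias.** On $\mathcal A$, the conditional bias is at most $3\beta$ by (7). For $x\notin\mathcal A$, put

$$c_s=\int\bar\psi_s(f_0-\hat f_0),\qquad d_s(m)=\int\psi_\lambda(s,m,l)(g_s-\hat g_s)(l\mid m)\,dl.$$

Then $|c_s|\le\min(1,F)$ and $|d_s|\le\min(1,G_s)$. Flattening ensures that $d_s=0$ on $T_s$. Direct expansion gives

$$\theta-\hat\theta=\sum_s\sigma_s\Big(c_s+\int f_0d_s\Big). \tag{10}$$

Since $w_s\hat u_sd_s=\hat f_0d_s$, it follows that

$$\mathbb E[\phi_\lambda\mid x]-\theta=\sum_s\sigma_s\Big\{\Big(\frac{\pi_0}{\hat\pi_0\vee\tau}-1\Big)c_s+\int w_s(u_s-\hat u_s)d_s+\int(\hat f_0-f_0)d_s\Big\}.$$

If $M$ is empty, then $c_s=0$. Otherwise $\hat\pi_0\ge\tau$. By (6) and (3), each of the first two terms in braces has absolute value at most $(2h\cdot2h+h^2)/\tau$. By (6) and (4), the third has absolute value at most $12h^2/\tau$. All three vanish in type 1. Thus the conditional bias is at most $44\beta$, uniformly in $\lambda$.

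For later use, (7), (10) and the same estimates show that for all $x$ and $\lambda$,

$$|\theta(x;\psi_\lambda)-\hat\theta(x;\psi_\lambda)|\le\beta'(x), \tag{11}$$

where $\beta'=0$ in type 1 and $\beta'=8h/\sqrt\tau+24\beta$ otherwise.

**Fluctuation.** The functions $\hat\theta(x;\psi_\lambda)$, $\bar\psi_1-\bar\psi_0$, $\sigma_s\psi_\lambda$ and $\sigma_s\bar\psi_s$ are continuous and nonincreasing in $\lambda$. Hence $\phi_\lambda$ is a signed sum of five terms of the form in (8), each with one of the weights

$$1,\qquad\mathbb 1\{X\notin\mathcal A\}\frac{1-S}{\hat\pi_0\vee\tau},\qquad\mathbb 1\{X\notin\mathcal A\}\,w_S(M).$$

Each weight is at most $1/\tau$ and has pilot conditional mean at most $2$. By (5), $\mathbb EW^2\le4/\tau+2\delta^2/\tau^2\le6/\tau$. The expected supremum of the fluctuation is therefore $O((n\tau)^{-1/2})$. In type 1 only the first term is present, and the bound is $O(n^{-1/2})$. Both bias and fluctuation are $O(\Gamma)$, where in type 4 we use $\delta\ge n^{-1/2}$. ∎

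### C.3 Theorem 4: upper bounds

The cases with $\Gamma=1$ were settled by $\hat\mu$ in Section 5. In the others, choose $\kappa=C\Gamma$ large enough that $320\,\mathbb E\beta\le\kappa$ and that

$$\sup_{|\lambda|\le1}|\Theta_n(\lambda)-\Theta_P(\psi_\lambda)|\le\kappa$$

with probability at least $0.95$. This is possible by Lemma 9 and Markov's inequality. Work on this event.

Integrating Lemma 8 gives, for every $\psi$ with values in $[0,1]$,

$$R_P(\psi_\lambda)-R_P(\psi)\le r+2|\lambda|\kappa-2\lambda\{\Theta_P(\psi_\lambda)-\Theta_P(\psi)\}. \tag{12}$$

If $|\Theta_n(0)|\le2\kappa$, the violation is at most $3\kappa$, and (12) bounds the excess risk by $r$.

Suppose that $\Theta_n(0)>2\kappa$. Apply (12) with $\lambda=1$ and $\psi=1-S$, whose unfair effect is $-1$. The left side is at least $-1$, so $\Theta_P(\psi_1)\le\kappa$ and $\Theta_n(1)\le2\kappa$. By continuity, the rule stops with $\Theta_n(\lambda_n)=2\kappa$. Hence $\kappa\le\Theta_P(\psi_n^*)\le3\kappa$. For every fair $\psi$ with values in $[0,1]$, (12) now gives $R_P(\psi_n^*)-R_P(\psi)\le r$. The case $\Theta_n(0)<-2\kappa$ is symmetric, using $\psi=S$.

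We have also shown that $\min_{|\lambda|\le1}|\Theta_n(\lambda)|\le2\kappa$. A minimizer therefore has violation at most $3\kappa$ and, by (12), excess risk at most $r+8\kappa$. ∎

### C.4 Theorem 4: lower bounds

We first reduce learning to the existence of a single predictor. The reduction hides independent perturbations in many covariate cells, as in Robins and Ritov (1997) and Balakrishnan et al. (2023).

Fix a *null model* $P^\circ$ on finite spaces with $\Theta_{P^\circ}(\mu)=0$, and use its mechanisms as the pilot. Write $\mathbb E^\circ$ and $\Theta^\circ$ for its expectation and unfair effect, and $\mathcal Z$ for the support of $Z$ under it. All models below share the same Bernoulli outcome mechanism. In each of them, including the null, the law of $Z$ and both counterfactual laws in (2) are carried by $\mathcal Z$.

An *alternative* is a random such model $Q$, taking finitely many values, that satisfies

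$$\mathsf E\,\mathbb E_Qh^2\le\delta^2/2,\qquad\mathrm{TV}\big((\mathsf EQ)^n,(P^\circ)^n\big)\le1/10. \tag{13}$$

Here $\mathsf E$ averages over $Q$, and $\mathsf EQ$ is the average observed law.

**Lemma 10.** *Let $(\epsilon,r)$ be attainable with $\epsilon>0$, and let $Q_1,Q_2$ be alternatives, possibly equal. There is a predictor $\psi$ with*

$$\mathbb E^\circ(\psi-\mu)^2\le r,\qquad|\Theta^\circ(\psi)|\le\epsilon,\qquad|\mathsf E\,\Theta_{Q_k}(\psi)|\le2\epsilon\quad(k=1,2).$$

*If the learners take values in $[0,1]$, so does $\psi$. For conditional constraints and constant $X$, the conclusion holds with $\mathsf E|\Theta_{Q_k}(\psi)|\le2\epsilon$.*

*Proof.* Adjoin to the covariates a label $I$ uniform on $\{1,\dots,N\}$, which the pilot ignores. Under the null, $I$ is independent of everything else. Under the $k$th mixture, draw independent copies $Q^1,\dots,Q^N$ of $Q_k$ and use $Q^i$ when $I=i$. The learner's output is a list $(\psi^1,\dots,\psi^N)$. We let $N\to\infty$ with everything else fixed.

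Consider the following events, which depend only on the output:

$$H_0=\Big\{\tfrac1N\textstyle\sum_i\mathbb E^\circ(\psi^i-\mu)^2\le r,\ \ \big|\tfrac1N\sum_i\Theta^\circ(\psi^i)\big|\le\epsilon\Big\},\qquad H_k=\Big\{\big|\tfrac1N\textstyle\sum_i\mathsf E\,\Theta_{Q_k}(\psi^i)\big|\le2\epsilon\Big\}.$$

Under the null, $\mu$ attains the benchmark, so $H_0$ has probability at least $0.9$.

Under the $k$th mixture, the law of large numbers shows that the realized model has $\mathbb Eh^2\le\delta^2$ with probability $1-o(1)$. Thus $|N^{-1}\sum_i\Theta_{Q^i}(\psi^i)|\le\epsilon$ with probability at least $0.9-o(1)$.

Put $b_i=\max_{\mathcal Z}|\psi^i|$. On $H_0$ we have $\sum_ib_i^2=O(N)$, and every effect of $\psi^i$ under consideration is at most $2b_i$ in absolute value. Consider

$$\tfrac1N\textstyle\sum_i\{\Theta_{Q^i}(\psi^i)-\mathsf E\,\Theta_{Q_k}(\psi^i)\}.$$

On $H_0$, the at most $n$ sampled labels contribute $O(\sqrt{n/N})$ by Cauchy–Schwarz. Given the data and the learner's randomness, the unsampled $Q^i$ remain independent copies of $Q_k$. Their contribution has mean zero and variance $O(1/N)$. Therefore $H_0\setminus H_k$ has mixture probability at most $0.1+o(1)$.

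The sampled labels are distinct with probability $1-o(1)$. Given distinct labels, the observations are independent with law $\mathsf EQ_k$. By (13), $H_0\setminus H_k$ has null probability at most $0.2+o(1)$.

It follows that $H_0\cap H_1\cap H_2$ is nonempty for large $N$. Take an output in it and set $\psi=N^{-1}\sum_i\psi^i$. Linearity and convexity give the claim. For conditional constraints, put the absolute values directly around each effect and repeat the argument. ∎

**Conventions.** Put $\alpha=64r<1/2$ and $\gamma=1/(200n)$. Let $\omega$ be a uniform random sign. Variables not mentioned are constant, and mechanisms not mentioned are those of the null.

To verify (13), we use $H^2\le\chi^2$ and $\mathrm{TV}(P^n,Q^n)^2\le nH^2(P,Q)$, where $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Any change confined to a group of probability $\gamma$ contributes at most $2\gamma=1/(100n)\le\delta^2/100$ to $H^2$.

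The predictor of Lemma 10 satisfies

$$|\mathsf E\,\Theta_Q(\psi)-\Theta^\circ(\psi)|\le3\epsilon. \tag{14}$$

Also, for an event $U$ with $P^\circ(U)\ge\alpha$ and a sign $\zeta(Z)$ with $\mathbb E^\circ[\zeta\mu\mid U]=1/4$, Cauchy–Schwarz gives

$$\mathbb E^\circ[\zeta\psi\mid U]\ge1/4-\sqrt{r/\alpha}=1/8. \tag{15}$$

In each construction, (15) bounds the left side of (14) from below.

**(a) Type 1.** Under the null, let $X$ be a uniform sign, $\pi_1=1/2$ and $\mu=1/2+\sigma_SX/4$. The nonrandom alternative has $\mathbb EX=t=1/(10\sqrt n)$. Then $h=0$ and $\chi^2=t^2$. The effect changes by $2t\,\mathbb E^\circ[\sigma_SX\psi]\ge t/4$. Hence $\epsilon\gtrsim n^{-1/2}$.

**(b) Types 2–4.** Choose a mediator $B$ that is a child of $S$. Let $a=1$ if it is unfair and $a=0$ otherwise. Under the null, let $\pi_a=\alpha$, let $B$ be an independent uniform sign, and let $\mu=1/2+\sigma_SB/4$.

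Changing $\mathbb E[B\mid S=a]$ from $0$ to $v$ changes the effect by $vc$, where

$$c=\mathbb E^\circ[B\psi\mid S=1]-(1-a)\,\mathbb E^\circ[B\psi\mid S=0]\ge1/8.$$

The nonrandom choice $v=1/(10\sqrt{n\alpha})$ has $\chi^2=1/(100n)$. This gives $\epsilon\gtrsim(nr)^{-1/2}$.

For a random alternative, put $t=\delta/(4\sqrt\alpha)\le1/4$ and

$$Q(S=a,B=b)=\alpha\{1+\omega t(1+b)\}/2,$$

keeping $B$ uniform in the other group. Then $\mathsf EQ=P^\circ$ and $\chi^2\le3\alpha t^2\le\delta^2/2$. Now $v=\omega t/(1+\omega t)$, whose mean is $-t^2/(1-t^2)$. Thus $3\epsilon\ge t^2/8$, and $\epsilon\gtrsim\delta^2/r$.

**(c) Type 3.** Choose a fair child $A\in M$ and an unfair child $B\in L$. Under the null, let $\pi_0=\gamma$, let $A,B$ be independent uniform signs in both groups, and let $\mu=1/2+AB/4$. Under $Q$, let

$$\mathbb E[A\mid S=0]=\omega/2,\qquad\mathbb E[B\mid S=1]=\omega t,\qquad t=\delta/2.$$

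Only one mechanism changes in each group, so $\mathsf EQ=P^\circ$. Also $h^2\le2\gamma+t^2\le\delta^2/2$.

The second counterfactual law in (2) is unchanged on average. The first is $(1+\omega a/2)(1+\omega tb)/4$ at $(A,B)=(a,b)$, and has average $(1+tab/2)/4$. The mean effect therefore changes by $(t/2)\,\mathbb E^\circ[AB\psi\mid S=1]\ge t/16$. Hence $\epsilon\gtrsim\delta$.

**(d) Type 4.** We may assume $K<\infty$, since otherwise any finite $K\ge r/\delta^2$ can be used. Put $k=K-1$.

Choose an edge $A\to B$ with $A\in M$ and $B\in L$. There is a path within $M$, possibly of length zero, from a fair child to $A$. Generate the value of $A$ at that child and copy it along the path. If $B$ is not a child of $S$, copy $S$ to a parent of $B$ along a path through $L$. In either case the mechanism of $B$ can use $A$ and $S$, and it receives $S=1$ in the first term of (2).

Under the null, let $\pi_0=\gamma$ and $A\in\{0,\dots,k\}$, with

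$$P^\circ(S=1,A=j)=\alpha/k,\qquad P^\circ(A=j\mid S=0)=1/(2k)\qquad(1\le j\le k).$$

Let $B$ be an independent uniform sign and $\mu=1/2+B/4$. The pilot gives $M$ exactly $K$ possible values.

Draw $J$ uniformly from $\{1,\dots,k\}$, independently of $\omega$, and put $t=\frac12\min\{1,\delta\sqrt{k/\alpha}\}$. Under $Q$, let $\mathbb E[B\mid S=1,A=J]=\omega t$. Given $S=0$, set $A=J$ if $\omega=1$ and $A=0$ otherwise. Then $\mathsf EQ=P^\circ$ and $h^2\le2\gamma+\alpha t^2/k\le\delta^2/2$.

The second counterfactual law is again unchanged on average. The first has average mass $(1+tb)/(4k)$ at $(A,B)=(j,b)$ for $j\ge1$, and is unchanged on average at $j=0$. The mean effect changes by

$$(t/2)\,\mathbb E^\circ[B\psi\mid S=1,A\ne0]\ge t/16.$$

Since $k\ge K/2$, we obtain $\epsilon\gtrsim\min\{1,\delta\sqrt{K/r}\}$.

**(e) Type 5.** Suppose first that $a_Y=0$, and choose an unfair child $B$. Under the null, let $\pi_1=\gamma$, let $B$ be an independent uniform sign, and let $\mu=1/2+B/4$. The nonrandom alternative $\mathbb E[B\mid S=1]=1/2$ changes the effect by $\frac12\mathbb E^\circ[B\psi\mid S=0]\ge1/16$.

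Suppose next that $a_Y=1$. There are mediators $A$ and $B$, an unfair and a fair child respectively, joined by a directed path from $A$ to $B$. Copy $A$ along the interior of this path. Under the null, let $\pi_0=\gamma$, let $A,B$ be independent uniform signs in both groups, and let $\mu=1/2+B/4$. Use the two nonrandom alternatives

$$Q_\pm(A=a,B=b\mid S=0)=\tfrac14\{1\pm a(1+b)/4\}.$$

Their second counterfactual laws average to that of the null. In their first counterfactual laws, $A$ is uniform and $B$ follows its mechanism for $S=0$. For either value of $A$, the two conditional means of $B$ are $1/5$ and $-1/3$. Consequently

$$\tfrac12\{\Theta_{Q_+}(\psi)+\Theta_{Q_-}(\psi)\}-\Theta^\circ(\psi)=-\tfrac1{15}\mathbb E^\circ[B\psi\mid S=1]\le-\tfrac1{120}.$$

In both cases $\epsilon\gtrsim1$.

In every construction $\hat\mu=\mu$, and (2) uses mechanisms only at parent values of positive observed probability. The effect is therefore identified, which completes the proof. ∎

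### C.5 Corollary 5

For the upper bounds, build the pilot from $n'=\lfloor n/2\rfloor$ observations, using empirical conditional frequencies and cell means. Use arbitrary valid values in empty cells.

Consider a table with $k$ outcomes and a parent cell $c$ observed $N_c$ times. Given $N_c$, the expected squared Hellinger error in that cell is at most $2k/(N_c+1)$, by $H^2\le\min(2,\chi^2)$. The binomial law gives $\mathbb E[P(c)/(N_c+1)]\le1/(n'+1)$. Cell means are handled in the same way.

Replace the true factors by their estimates one at a time, in reverse topological order, and apply the triangle inequality. The expectation of $\mathbb Eh^2$ over the pilot sample is then $O(1/n)$. By Markov's inequality, $\delta=O(n^{-1/2})$ is valid with probability at least $0.95$. Apply Appendix C.3 to the remaining observations, with $r=n^{-1/2}$ in type 1 and $r=n^{-1/3}$ in types 2–4. In type 5, $e_n\le1$ trivially.

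For the lower bounds, use the nonrandom alternatives in (a), (b) and (e). They involve only binary variables. For nonrandom alternatives, the proof of Lemma 10 works with $N=1$, so no covariate is adjoined. Parts (a) and (e) settle types 1 and 5. The nonrandom part of (b) needs only $1/n\le r\le10^{-3}$. With $r=\max(e,1/n)$, it shows that any attainable $e\le10^{-3}$ satisfies $e\gtrsim(nr)^{-1/2}$. Hence $e\gtrsim n^{-1/3}$. ∎

### C.6 Theorem 6

If $\rho$ contains all paths, then $M$ and $\mathcal A$ are empty. The learner of Section 5 already takes values in $[0,1]$.

Otherwise, $\hat\mu$ gives the upper bound $1$. Type 5 is covered by Theorem 4, so assume that $a_Y=1$ and that some mediator $A$ is a fair child. Under the null, let $X$ be uniform on $\{0,1\}$, with the following strata.

- At $X=0$, let $\pi_0=\gamma$ and let $A$ be uniform on $\{0,1\}$. Let $\mu=A$ when $S=1$ and $\mu=1$ when $S=0$.
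- At $X=1$, let $\pi_0=1/2$, $A=0$ and $\mu=S/2$.

The two conditional effects of $\mu$ are $-1/2$ and $1/2$, so $\mu$ is fair. Let $Q$ set $A=1$ when $X=S=0$. With arguments ordered as $(s,x,a)$,

$$2\Theta_Q(\psi)=\psi(1,0,1)-\psi(0,0,1)+\psi(1,1,0)-\psi(0,1,0).$$

For the predictor of Lemma 10, $\psi(0,0,1)\le1$. The other three cells have null probability at least $1/5$, so $|\psi-\mu|\le\sqrt{5r}$ on each. Hence $4\epsilon\ge2\Theta_Q(\psi)\ge1/2-3\sqrt{5r}\ge1/4$. ∎

### C.7 Theorem 7

**Lower bounds.** Use the conditional form of Lemma 10. Constructions (d) and (e) apply unchanged. The random alternative in (b) now gives

$$3\epsilon\ge\mathsf E|\Theta_Q(\psi)-\Theta^\circ(\psi)|\ge\mathsf E|v|/8\ge t/8\asymp\delta/\sqrt r.$$

**Upper bounds.** When the asserted rate is $1$, use $\hat\mu$. Otherwise use the path of Section 5.

The function $\lambda\mapsto\hat\theta(x;\psi_\lambda)$ is continuous and nonincreasing. Apply Lemma 8 with the pilot as the true model and with competitors $1-S$ and $S$. This shows that the function is nonpositive at $1$ and nonnegative at $-1$. Let $\lambda(x)$ be its zero of smallest absolute value. On $\mathcal A$, we have $\lambda(x)=0$.

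For $t\in[0,1]$, let $\psi^{(t)}$ use the multiplier $\lambda_t(x)=[\lambda(x)]_{-t}^t$ at $x$. This predictor takes values in $[0,1]$. The function $|\hat\theta(x;\psi^{(t)})|$ is continuous and nonincreasing in $t$, and vanishes at $t=1$. Moreover,

$$\lambda_t(x)\,\hat\theta(x;\psi^{(t)})=t\,|\hat\theta(x;\psi^{(t)})|.$$

Indeed, both sides vanish if $|\lambda(x)|\le t$, and otherwise $\hat\theta$ has the sign of $\lambda(x)$.

Put $U(t)=\mathbb E|\hat\theta(X;\psi^{(t)})|$. For any conditionally fair $\psi$ with values in $[0,1]$, Lemma 8 and (11) give

$$R_P(\psi^{(t)})-R_P(\psi)\le r+2t\{\mathbb E(320\beta+\beta')-U(t)\},\qquad\mathbb E|\theta(X;\psi^{(t)})|\le U(t)+\mathbb E\beta'.$$

In type 1, take $t=1$. The violation is zero and the excess risk is at most $r$.

In types 2–4, let $\kappa$ be a large absolute multiple of the asserted rate, so that $\mathbb E(320\beta+\beta')\le\kappa$. By (8), the empirical version $U_n$ of $U$ satisfies $\sup_t|U_n(t)-U(t)|\le\kappa$ with probability at least $0.9$. Choose the smallest $t$ with $U_n(t)\le2\kappa$. On this event, $U(t)\le3\kappa$, and either $t=0$ or $U(t)\ge\kappa$. The excess risk is at most $r$, and the violation is at most $4\kappa$. ∎
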